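# Continuity Theorems and Their Converses for Bregman Projections and Bregman K-Mappings in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a strongly coercive Legendre function, bounded on bounded sets, on a real reflexive Banach space $E$. We show that all Bregman projections onto closed convex sets are continuous if and only if $f$ and $f^*$ are Fréchet differentiable. This holds if and only if all Bregman K-mappings generated by continuous mappings are closed. We then show that every Bregman projection is uniformly continuous on bounded sets if and only if $f$ is uniformly Fréchet differentiable and totally convex on bounded sets, in which case $E$ is superreflexive. Finally, when $E$ is infinite dimensional, we bound the Hölder exponent of Bregman projections on bounded sets by the type and cotype of $E$. On an infinite dimensional $L^p$ space, $1<p<\infty$, the best exponent over all such $f$ is $\min\{p-1,1/(p-1)\}$.

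## 1. Introduction

Throughout, $E\ne\{0\}$ is a real reflexive Banach space with dual $E^*$, and convex sets are nonempty. We call $f:E\to\mathbb R$ *admissible* if it is a Legendre function, is bounded on bounded sets, and is strongly coercive, that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. In particular, $f$ is strictly convex and Gâteaux differentiable. Its Fenchel conjugate is denoted by $f^*$, and its Bregman distance is

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle. \tag{1}$$

For a closed convex set $C$, the *Bregman projection* $P_Cx$ is the minimiser of $D_f(\cdot,x)$ on $C$. If $E$ is smooth and strictly convex and $f=\|\cdot\|^2$, this is the generalised projection $\Pi_C$ of Alber [1]. The function $f$ is *totally convex on bounded sets* if, for each bounded set $B$ and each $t>0$,

$$\inf\{D_f(y,x):x\in B,\ \|y-x\|\ge t\}>0. \tag{2}$$

Write $F(T)$ for the set of fixed points of $T:C\to C$. The mapping $T$ is *Bregman quasiasymptotically nonexpansive* if $F(T)\neq\emptyset$ and there are nonnegative numbers $\tau_n\to0$ with $D_f(o,T^nx)\le(1+\tau_n)D_f(o,x)$ for all $o\in F(T)$ and $x\in C$. A mapping is *closed* if its graph is closed.

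Let $C$ be bounded, closed, and convex. Let $T_1,\dots,T_N$ be Bregman quasiasymptotically nonexpansive self-mappings of $C$ with a common fixed point, and let $\alpha_{n,i}\in(0,1)$. Adapting the K-mapping of Kangtunyakarn and Suantai [2], Ali and Harbau [3] defined

$$\begin{aligned}S_{n,i}x&=P_C\nabla f^*\big(\alpha_{n,i}\nabla f(T_i^nx)+(1-\alpha_{n,i})\nabla f(x)\big),\\ K_n&=S_{n,N}\circ\cdots\circ S_{n,1}.\end{aligned} \tag{3}$$

By a *Bregman K-mapping* we mean any $K_n$ obtained in this way. To prove that $K_n$ is closed when the $T_i$ are continuous [3, Lemma 20(iii)], they first showed that $P_C$ is continuous if the admissible function $f$ is uniformly Fréchet differentiable and totally convex on bounded sets [3, Lemma 15].

Other sufficient conditions are known. Alber [1] estimated the modulus of continuity of $\Pi_C$ in uniformly convex and uniformly smooth spaces. Resmerita [4] studied the stability of Bregman projections under total convexity. Recently, Kostecki [5] reviewed and extended the conditions for continuity, uniform continuity, and Hölder continuity of these projections. For a different operator, the subgradient projector in a Hilbert space, Bauschke et al. [6] characterised continuity by Fréchet differentiability. We know of no corresponding converse for Bregman projections or K-mappings.

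This leads to the following question. *What does the regularity of the Bregman projections, or of the K-mappings, force on $f$ and on $E$?* Metric projections do not suggest the answer: in a uniformly convex space they are uniformly continuous on bounded sets with no smoothness assumption at all [7].

In this paper we find the exact condition for continuity (Theorem 7) and for uniform continuity on bounded sets (Theorem 10). The second condition turns out to be the hypothesis of [3, Lemma 15]. We also obtain a bound on Hölder exponents in infinite dimensional spaces that holds for every admissible $f$ (Theorem 11) and is attained on $L^p$ (Corollary 14). No uniformity with respect to $C$ is assumed. The main task is therefore to turn a sequence of defects of $f$ into a single convex set with an irregular projection.

## 2. Preliminaries

We write $B(x,r)$ for a closed ball. The first two lemmas collect known results.

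**Lemma 1** (see [8–11]). *Let $f$ be admissible.*

*(i) $f^*$ is admissible and $\nabla f^*=(\nabla f)^{-1}$. Both gradients are norm-to-weak continuous and bounded on bounded sets.*

*(ii) $f$ is Fréchet differentiable at $x$ if and only if $\nabla f$ is norm continuous at $x$. Such points are dense in $E$. The same holds for $f^*$.*

*(iii) $f$ is uniformly Fréchet differentiable on bounded sets if and only if $\nabla f$ is uniformly continuous on bounded sets. It is totally convex on bounded sets if and only if $\nabla f^*$ is uniformly continuous on bounded sets.*

*(iv) $y=P_Cx$ if and only if $y\in C$ and $\langle\nabla f(x)-\nabla f(y),c-y\rangle\le0$ for all $c\in C$.*

The point $P_C\nabla f^*(\zeta)$ minimises $f-\langle\zeta,\cdot\rangle$ on $C$. By strong coercivity, its norm is bounded in terms of $\|\zeta\|$ and the norm of any point of $C$. For $y=P_Cx$ and $y'=P_Cx'$, part (iv) gives

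$$D_f(y,y')\le\langle\nabla f(y)-\nabla f(y'),y-y'\rangle\le\langle\nabla f(x)-\nabla f(x'),y-y'\rangle. \tag{4}$$

We also have

$$D_f(o,u)=f(o)+f^*(\nabla f(u))-\langle\nabla f(u),o\rangle. \tag{5}$$

Thus $D_f(o,u)$ is a convex continuous function of $\nabla f(u)$. Consequently it is lower semicontinuous in $u$, and it tends to infinity with $\|u\|$.

If $X_0,\dots,X_N$ is a finitely valued martingale in $E$ and $X_0$ is constant, the linear terms in (1) have mean zero. Hence

$$\sum_{i=1}^N\mathbb E\,D_f(X_i,X_{i-1})=\mathbb E f(X_N)-f(X_0)=\mathbb E\,D_f(X_N,X_0). \tag{6}$$

Let $p_E$ be the supremum of the Rademacher types of $E$, and let $q_E$ be the infimum of its Rademacher cotypes. These numbers do not change on passing to a closed subspace of finite codimension.

**Lemma 2** (Maurey and Pisier [12]). *Let $E$ be infinite dimensional and let $s\in\{p_E,q_E\}$. For each $N$ there are $e_1,\dots,e_N\in E$ such that $\|a\|_s\le\|\sum a_ie_i\|\le2\|a\|_s$ for all $a\in\mathbb R^N$.*

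In the next three lemmas $f$ is admissible. The first is a form of the classical argument of Šmulian; compare [13].

**Lemma 3.** *Let $C$ be closed and convex, and suppose $Q=P_C\circ\nabla f^*$ is continuous at $\zeta$. Then every minimising sequence of $f-\langle\zeta,\cdot\rangle$ on $C$ converges in norm to $Q\zeta$.*

*Proof.* Put $\varphi=f-\langle\zeta,\cdot\rangle$ and $y=Q\zeta$. Let $c_n\in C$ satisfy $\delta_n=\varphi(c_n)-\varphi(y)\to0$. Choose unit functionals $h_n$ with $\langle h_n,c_n-y\rangle=\|c_n-y\|$. Set $t_n=\sqrt{\delta_n}+1/n$ and $w_n=Q(\zeta+t_nh_n)$. Then

$$\varphi(y)-t_n\|w_n-y\|\le\varphi(w_n)-t_n\langle h_n,w_n-y\rangle\le\varphi(c_n)-t_n\|c_n-y\|.$$

Therefore $\|c_n-y\|\le\delta_n/t_n+\|w_n-y\|\to0$. □

**Lemma 4.** *Let $C$ be the closed convex hull of a set $S$. Let $c\in S$, $z,m\in E$, and $\kappa>0$. If*

$$\langle\nabla f(z)-\nabla f(m),c-s\rangle\ge\kappa\|c-s\|\qquad\forall s\in S, \tag{7}$$

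*then $\|P_Cz-c\|\le D_f(c,m)/\kappa$.*

*Proof.* By convexity and continuity, (7) holds for all $s\in C$. Put $\nu=\nabla f(z)-\nabla f(m)$. The point $y=P_Cz$ minimises $D_f(\cdot,m)-\langle\nu,\cdot\rangle$ on $C$. Hence

$$\kappa\|c-y\|\le\langle\nu,c-y\rangle\le D_f(c,m)-D_f(y,m)\le D_f(c,m).\qquad\square$$

**Lemma 5.** *Let $o\in E$, let $\{d_j\}$ be bounded, and let $\|u_i-u_j\|\ge5\rho$ for $i\ne j$. Suppose $0<\rho_j\le\rho$ and $D_f(o,u)>D_f(o,d_j)$ for all $u\in B(u_j,2\rho_j)$. Then there is a continuous mapping $T$ of $E$ into the convex hull of $o$ and the $d_j$ such that*

*(i) $T=d_j$ on $B(u_j,\rho_j)$, and $T=o$ outside $\bigcup_jB(u_j,2\rho_j)$;*

*(ii) $F(T)=\{o\}$, and $D_f(o,Tu)\le D_f(o,u)$ for all $u$.*

*If $\inf_j\rho_j>0$, then $T$ is Lipschitz.*

*Proof.* Let $\lambda_j(u)=\min\{1,\max\{0,2-\|u-u_j\|/\rho_j\}\}$ and

$$Tu=o+\sum_j\lambda_j(u)(d_j-o).$$

The supports of the $\lambda_j$ are at least $\rho$ apart, which gives (i) and the continuity assertions. For $0\le s\le s'$,

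$$D_f(o,o+s'w)-D_f(o,o+sw)=D_f(o+sw,o+s'w)+s\langle\nabla f(o+s'w)-\nabla f(o+sw),w\rangle\ge0.$$

So on $B(u_j,2\rho_j)$ we have $D_f(o,Tu)\le D_f(o,d_j)<D_f(o,u)$. These balls therefore contain neither $o$ nor any fixed point, and (ii) follows. □

When we use such mappings in (3), we take $n=1$ and let $C$ be a closed ball. We choose it large enough to contain $o$, the $d_j$, and the bounded set of points occurring in the computation. Then $T$ maps $C$ into itself, and the projections in (3) do not move those points.

## 3. Main Results

For $o\in E$, define

$$R_ox=\nabla f^*\big(\tfrac12\nabla f(o)+\tfrac12\nabla f(x)\big). \tag{8}$$

On any bounded set, $R_o$ agrees with a K-mapping generated by the constant mapping $o$.

**Lemma 6.** *Let $f$ be admissible. If each $R_o$ is continuous at every $x\neq o$, then $f$ and $f^*$ are Fréchet differentiable.*

*Proof.* Given $x$, choose $z\ne x$ at which $\nabla f$ is continuous, and put $o=\nabla f^*(2\nabla f(z)-\nabla f(x))$. Then $o\neq x$ and $R_ox=z$. So $\nabla f=2\nabla f\circ R_o-\nabla f(o)$ is continuous at $x$.

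Given $\xi\in E^*$, choose $\zeta\neq\xi$ at which $\nabla f^*$ is continuous, and put $o=\nabla f^*(2\xi-\zeta)\neq\nabla f^*(\zeta)$. The identity $\nabla f^*(\xi+h)=R_o\nabla f^*(\zeta+2h)$ shows that $\nabla f^*$ is continuous at $\xi$. □

**Theorem 7.** *Let $E$ be reflexive and let $f$ be admissible. The following are equivalent:*

*(a) $f$ and $f^*$ are Fréchet differentiable;*

*(b) $P_C$ is continuous for every closed convex set $C$;*

*(c) $P_H$ is continuous for every closed affine hyperplane $H$;*

*(d) every Bregman K-mapping generated by continuous mappings is continuous;*

*(e) every Bregman K-mapping generated by continuous mappings is closed.*

*Proof.* Assume (a) and let $x_n\to x$. By (4), $D_f(P_Cx_n,P_Cx)\to0$. Lemma 3, applied to the whole space with $\zeta=\nabla f(P_Cx)$, gives $P_Cx_n\to P_Cx$. This proves (b), and (d) follows by composition. The implications (b)⇒(c) and (d)⇒(e) are immediate.

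*(c)⇒(a).* Fix $x$ and choose $z\neq x$ at which $\nabla f$ is continuous. Put $a=\nabla f(x)-\nabla f(z)$ and $H=z+\ker a$, so that $P_Hx=z$. If $x_n\to x$, then $P_Hx_n\to z$, and Lemma 1(iv) gives

$$\nabla f(x_n)=\nabla f(P_Hx_n)+\lambda_na$$

with $\{\lambda_n\}$ bounded. Thus $\{\nabla f(x_n)\}$ is relatively norm compact. It converges weakly to $\nabla f(x)$, hence in norm.

Next fix $\xi$ and let $x=\nabla f^*(\xi)$. Choose $\zeta\ne\xi$ at which $\nabla f^*$ is continuous, and now put $a=\zeta-\xi$ and $H=x+\ker a$. The mapping $P_H\circ\nabla f^*$ is continuous at $\zeta$ and has value $x$ there.

Let $\xi_n\to\xi$ and $u_n=\nabla f^*(\xi_n)$. Then $u_n\rightharpoonup x$ and $D_f(u_n,x)\le\langle\xi_n-\xi,u_n-x\rangle\to0$. Choose $e$ with $\langle a,e\rangle=1$ and set $c_n=u_n-\langle a,u_n-x\rangle e\in H$. We have $c_n-u_n\to0$, and $f$ is Lipschitz on bounded sets, so $D_f(c_n,x)\to0$. On $H$, the function $D_f(\cdot,x)$ differs from $f-\langle\zeta,\cdot\rangle$ by a constant. Lemma 3 gives $c_n\to x$, and hence $u_n\to x$.

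*(e)⇒(a).* Suppose (a) fails. By Lemma 6 there are $x\ne o$ and $x_j\to x$ such that $y_j=R_ox_j$ stays away from $y=R_ox$. Since $\nabla f(y_j)\rightharpoonup\nabla f(y)$, the only possible norm cluster point of $\{y_j\}$ is $y$. After passing to a subsequence, the points $y,y_1,y_2,\dots$ are therefore at mutual distances at least $5\rho$ for some $\rho>0$.

As $y\neq o$, the number $\mu=D_f(o,y)/3$ is positive. By (5) and weak lower semicontinuity, we may assume $D_f(o,y_j)\ge2\mu$. Choose $\rho_j\le\rho$ such that $D_f(o,\cdot)>\mu$ on $B(y_j,2\rho_j)$. Define $d_j$ by

$$\alpha\nabla f(d_j)+(1-\alpha)\nabla f(y_j)=\nabla f(o).$$

By (5), we can take $\alpha\in(0,1)$ so close to $1$ that $D_f(o,d_j)\le\mu$ for all $j$.

Let $T_1\equiv o$, let $T_2$ be given by Lemma 5 with $u_j=y_j$, and use the weights $1/2$ and $\alpha$. Then $K_1x_j=o$ for all $j$, whereas

$$K_1x=\nabla f^*\big(\alpha\nabla f(o)+(1-\alpha)\nabla f(y)\big)\ne o.$$

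So $K_1$ is not closed. □

We turn to uniform continuity. The next two lemmas recover the two gradients in turn.

**Lemma 8.** *Let $f$ be admissible, and suppose $P_C$ is uniformly continuous on bounded sets for every bounded closed convex $C$. Then $\nabla f$ is uniformly continuous on bounded sets.*

*Proof.* Otherwise there are bounded sequences with $x_n-x_n'\to0$ for which $\xi_n=\nabla f(x_n)$ and $\xi_n'=\nabla f(x_n')$ satisfy $\|\xi_n-\xi_n'\|\ge\varepsilon>0$. We may assume $\xi_n\rightharpoonup\xi$ and $\xi_n'\rightharpoonup\xi'$. After passing to subsequences, and possibly exchanging the two sequences, we shall find a point $y$ of continuity of $\nabla f$ and a bounded sequence $\{v_n\}$ such that

$$\langle\xi_n'-\nabla f(y),v_m\rangle\le0\quad\forall m,n,\qquad\liminf_n\langle\xi_n-\nabla f(y),v_n\rangle>0. \tag{9}$$

Suppose first that $\xi\neq\xi'$, and choose $v$ with $\langle\xi',v\rangle<\langle\xi,v\rangle$. The set of $y$ satisfying $\langle\xi',v\rangle<\langle\nabla f(y),v\rangle<\langle\xi,v\rangle$ is nonempty and open. It contains a point of continuity of $\nabla f$, and we take $v_n=v$.

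Now suppose $\xi=\xi'$. Put $a_n=\xi_n-\xi$ and $a_n'=\xi_n'-\xi$. Take unit vectors norming $a_n-a_n'$, pass to a subsequence, and subtract their weak limit. This gives $w_n\rightharpoonup0$ with

$$\langle a_n,w_n\rangle\to t,\qquad\langle a_n',w_n\rangle\to t',\qquad t>t'.$$

We may assume $t>0$: if not, exchange the two sequences and replace $w_n$ by $-w_n$. Choose $\tau$ and $\eta>0$ with $\max\{t',0\}+3\eta\le\tau<t$. Choose a point $y$ of continuity of $\nabla f$ with $b=\xi-\nabla f(y)\ne0$, and choose $e$ with $\langle b,e\rangle=1$. For $v_n=w_n-\tau e$,

$$\langle\xi_n'-\nabla f(y),v_m\rangle=\langle a_n',w_m\rangle+\langle b,w_m\rangle-\tau\langle a_n',e\rangle-\tau.$$

Both $\{a_n'\}$ and $\{w_n\}$ are weakly null. Along a subsequence, the first term on the right is thus at most $\max\{t',0\}+\eta$ for all $m,n$, and each of the next two is at most $\eta$. Also $\langle\xi_n-\nabla f(y),v_n\rangle\to t-\tau>0$. This proves (9).

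Let $C$ be the closed convex hull of $y$ and the points $y+v_m$. By (9), $P_Cx_n'=y$ for all $n$. Uniform continuity gives $y_n=P_Cx_n\to y$, so $\nabla f(y_n)\to\nabla f(y)$. Then

$$0\ge\langle\xi_n-\nabla f(y_n),y+v_n-y_n\rangle=\langle\xi_n-\nabla f(y),v_n\rangle+o(1),$$

which contradicts (9). □

**Lemma 9.** *Under the assumptions of Lemma 8, $\nabla f^*$ is uniformly continuous on bounded sets.*

*Proof.* We may assume $\dim E=\infty$. Suppose the conclusion fails. Then there are $\ell>0$ and bounded sequences with $\|x_j-x_j'\|\ge4\ell$ and $\nabla f(x_j)-\nabla f(x_j')\to0$. Let $m_j$ be the midpoint of $[x_j,x_j']$, and let $v_j$ be parallel to this segment with $\|v_j\|=\ell$. Monotonicity of $\nabla f$ along the segment gives

$$\delta_j:=\max_\pm D_f(m_j\pm2v_j,m_j)\le\langle\nabla f(x_j)-\nabla f(x_j'),x_j-x_j'\rangle\to0.$$

We may assume $m_j\rightharpoonup m$ and $v_j\rightharpoonup v$. We shall lift and tilt some of the segments $[m_j-v_j,m_j+v_j]$ so that their endpoints are nearly the projections of two nearby points.

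Fix $R$ with $\|m_j\|+\ell\le R$ for all $j$, and put $A=3+2(2R+1)/\ell$. Let $\omega$ be the modulus of continuity of $\nabla f$ on $B(0,R+2)$. By Lemma 8, $\omega(0^+)=0$.

Choose $L$ such that the minimiser of $f-\langle\zeta,\cdot\rangle$ on any closed linear subspace has norm at most $L$ whenever $\|\zeta\|\le\sup_j\|\nabla f(m_j)\|+1+2/\ell$. By a volume comparison, there is an integer $N_n\geq1$ with the following property: among any $N_n+1$ points of norm at most $L$ in a normed space of dimension at most $2n+3$, two are within $1/n$ of each other.

We construct points $c_n^\pm\in B(0,R+1)$, points $z_n^\pm\in B(0,L)$, functionals $\nu_n^\pm$, and numbers $\theta_n>0$ by induction. At stage $n$, let $F_n$ be the span of $m$, $v$, and the $c_k^\pm$ with $k<n$. Write $\kappa_n=\theta_n/(N_n(2R+2))$ and $\beta_n=(A+1)\theta_n$. Choose $\theta_n$ so small that

$$\beta_n\le\min\{1,\ell/2\},\qquad\beta_n\,\omega(2\beta_n)\le\frac{\kappa_n}{n},\qquad\beta_n\|\nu_k^\pm\|\le\frac{\theta_k}2\quad(k<n). \tag{10}$$

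Then choose $j$ so large that, for $k<n$ and $\epsilon=\pm1$,

$$\delta_j\le\frac{\kappa_n}n,\qquad\big|\langle\nu_k^\pm,(m_j+\epsilon v_j)-(m+\epsilon v)\rangle\big|\le\frac{\theta_k}2. \tag{11}$$

Take a unit functional $\nu$ vanishing on $F_n$, $m_j$, and $v_j$, and a unit vector $e$ with $\langle\nu,e\rangle=1$. Subtracting a multiple of $\nu$ from a functional of norm $1/\ell$ that equals $1$ at $v_j$, we obtain $\chi$ with

$$\langle\chi,v_j\rangle=1,\qquad\langle\chi,e\rangle=0,\qquad\|\chi\|\le2/\ell.$$

The space $Z=F_n+\operatorname{span}\{m_j,v_j,e\}$ has dimension at most $2n+3$. For $\lambda=i\theta_n/N_n$, $0\le i\le N_n$, let $z(\lambda)$ minimise $f-\langle\nabla f(m_j)+\nu+\lambda\chi,\cdot\rangle$ on $Z$. Two of these points, say $z_n^\pm=z(\sigma\pm\eta)$, satisfy

$$\|z_n^+-z_n^-\|\le1/n,\qquad2\eta\ge\theta_n/N_n,\qquad0\le\sigma\pm\eta\le\theta_n.$$

Define

$$\nu_n^\pm=\nabla f(z_n^\pm)-\nabla f(m_j),\qquad c_n^\pm=m_j\pm v_j+(A\theta_n\mp\sigma)e.$$

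By minimality, $\nu_n^\pm$ agrees with $\nu+(\sigma\pm\eta)\chi$ on $Z$. Since $c_n^+-c_n^-=2v_j-2\sigma e$, we obtain

$$\langle\nu_n^\pm,c_n^\pm-c_n^\mp\rangle=2\eta\ge\theta_n/N_n,\qquad\|c_n^+-c_n^-\|\ge\ell. \tag{12}$$

For $s\in F_n$ with $\|s\|\le R+1$,

$$\langle\nu_n^\pm,c_n^\pm-s\rangle\ge(A-1)\theta_n-\frac{2(2R+1)}\ell\,\theta_n=2\theta_n. \tag{13}$$

This completes the induction step.

Let $S=\{c_n^\pm:n\ge1\}$ and let $C$ be its closed convex hull. Inequality (13) applies to the earlier points of $S$ and to $m\pm v$. For $k>n$, conditions (10) and (11) at stage $k$ give $|\langle\nu_n^\pm,c_k^\epsilon-(m+\epsilon v)\rangle|\le\theta_n$. Hence $\langle\nu_n^\pm,c_n^\pm-c_k^\epsilon\rangle\ge\theta_n$. Together with (12) and $\operatorname{diam}S\le2R+2$, this yields

$$\langle\nu_n^\pm,c_n^\pm-s\rangle\ge\kappa_n\|c_n^\pm-s\|\qquad\forall s\in S.$$

At stage $n$, the point $c_n^\pm$ is the midpoint of $m_j\pm2v_j$ and $m_j+2be$ for some $b\in[0,\beta_n]$. By convexity,

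$$D_f(c_n^\pm,m_j)\le\delta_j+\beta_n\omega(2\beta_n)\le2\kappa_n/n.$$

Lemma 4 now gives $\|P_Cz_n^\pm-c_n^\pm\|\le2/n$. Thus $\|P_Cz_n^+-P_Cz_n^-\|\ge\ell-4/n$, although $z_n^+-z_n^-\to0$. This is a contradiction. □

**Theorem 10.** *Let $E$ be reflexive and let $f$ be admissible. The following are equivalent:*

*(a) $f$ is uniformly Fréchet differentiable and totally convex on bounded sets;*

*(b) for every closed convex $C$, the projection $P_C$ is uniformly continuous on bounded sets;*

*(c) the same holds for every bounded closed convex $C$;*

*(d) every Bregman K-mapping generated by uniformly continuous mappings is uniformly continuous.*

*Proof.* By (2), (4), and Lemma 1(iii), (a) implies (b). It then implies (d) by composition. Clearly (b) implies (c), and (c) implies (a) by Lemmas 8 and 9.

Assume (d). Since (a) is automatic in finite dimensions, let $\dim E=\infty$. Every $R_o$ is continuous, so Lemma 6 shows that $\nabla f$ and $\nabla f^*$ are continuous.

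Suppose there are bounded sequences with $x_j-x_j'\to0$ and $\|\nabla f(x_j)-\nabla f(x_j')\|\ge\varepsilon>0$. Then $\{x_j\}$ has no convergent subsequence. We may assume that its terms are $5\rho$ apart and that $\|x_j-x_j'\|\le\rho$. By strong coercivity, there is $o$ with $D_f(o,\cdot)>1$ on all the balls $B(x_j,2\rho)$. Define $d_j$ by

$$\alpha\nabla f(d_j)+(1-\alpha)\nabla f(x_j')=\nabla f(o),$$

with $\alpha<1$ so close to $1$ that $D_f(o,d_j)\le1$ for all $j$. The K-mapping with weight $\alpha$ generated by the Lipschitz mapping of Lemma 5 satisfies

$$K_1x_j'=o,\qquad\|\nabla f(K_1x_j)-\nabla f(o)\|\ge(1-\alpha)\varepsilon.$$

Hence $K_1x_j\not\to o$, contrary to (d).

Suppose next that $\|\zeta_j\|\le b$, $\zeta_j-\zeta_j'\to0$, and $\|\nabla f^*(\zeta_j)-\nabla f^*(\zeta_j')\|\ge\varepsilon>0$. Put

$$\beta=\sup\{D_f(0,d):\|\nabla f(d)\|\le2b+2\}<\infty.$$

Choose a bounded sequence $\{u_k\}$, with mutual distances at least $5$, so far from the origin that $D_f(0,\cdot)>\beta$ on each $B(u_k,2)$. Choose $\alpha\in[1/2,1)$ with $(1-\alpha)\|\nabla f(u_k)\|\le1$ for all $k$. For each $k$, take $j=j(k)$ so large that

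$$u_k'=\nabla f^*\Big(\nabla f(u_k)+\frac{\zeta_j'-\zeta_j}{1-\alpha}\Big)$$

is within $1/k$ of $u_k$. Define $d_k$ by $\alpha\nabla f(d_k)+(1-\alpha)\nabla f(u_k)=\zeta_j$. Then $D_f(0,d_k)\le\beta$. Lemma 5, with $o=0$ and $\rho_k=1$, gives a Lipschitz mapping whose K-mapping with weight $\alpha$ satisfies

$$K_1u_k=\nabla f^*(\zeta_j),\qquad K_1u_k'=\nabla f^*(\zeta_j').$$

This again contradicts (d). Lemma 1(iii) now gives (a). □

In the next theorem, the Hölder constant may depend both on $C$ and on the bounded set.

**Theorem 11.** *Let $E$ be reflexive and infinite dimensional, let $f$ be admissible, and let $\gamma>0$. Suppose $P_C$ is $\gamma$-Hölder on bounded sets for every bounded closed convex $C$. Then*

$$\gamma\le\min\Big\{p_E-1,\ \frac1{q_E-1}\Big\}. \tag{14}$$

*Proof.* By Theorem 10, $\nabla f$ is uniformly continuous on bounded sets and (2) holds. By Corollary 12 below, which uses only Theorems 7 and 10, $E$ is superreflexive. In particular, $q_E<\infty$.

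*The bound by type.* Fix $x\in E$ and a two dimensional subspace $V$. On $V$, put $\varphi(w)=f(x+w)-\langle\nabla f(x),w\rangle$. The mapping $\nabla\varphi:V\to V^*$ is a homeomorphism, and it is differentiable almost everywhere by Alexandrov's theorem [14]. We can therefore choose points $w_1,w_2$ of differentiability at which its values are linearly independent. Take $v_i\in V\setminus\{0\}$ with $\langle\nabla\varphi(w_i),v_i\rangle=0$. The vectors $v_1,v_2$ span $V$.

The projection of $x$ onto the segment $x+w_i+[-1,1]v_i$ is $x+w_i$. For $x'$ near $x$, the projection of $x'$ is thus an interior point $x+w_i+sv_i$ with $|s|=O(\|x'-x\|^\gamma)$. By Lemma 1(iv),

$$\langle\nabla f(x')-\nabla f(x),v_i\rangle=\langle\nabla\varphi(w_i+sv_i),v_i\rangle=O(\|x'-x\|^\gamma).$$

Since $V$ is arbitrary, the same estimate holds for each fixed $v\in E$. The uniform boundedness principle, applied along sequences $x'\to x$, shows that $x$ belongs to one of the closed sets

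$$A_k=\{x:\|\nabla f(x')-\nabla f(x)\|\le k\|x'-x\|^\gamma\text{ whenever }\|x'-x\|<1/k\}.$$

By Baire's theorem, some $A_k$ contains a ball $B(x_0,r)$ with $2r<1/k$. On this ball, $D_f(y,x)\le k\|y-x\|^{1+\gamma}$.

Take $e_1,\dots,e_N$ from Lemma 2 with $s=p_E$. Let $t=rN^{-1/p_E}/2$ and $X_i=x_0+t\sum_{l\le i}\epsilon_le_l$, where the $\epsilon_l$ are independent random signs. This martingale stays in the ball, and $\|X_N-x_0\|\ge r/2$. By (2) and (6), $kN(2t)^{1+\gamma}$ is bounded below by a positive constant independent of $N$. Hence $1+\gamma\le p_E$.

*The bound by cotype.* Write $q=q_E$, and let $\Lambda\ge1$ bound the oscillation of $f$ on $B(0,5)$. The set

$$W=\{\nabla f^*(\nabla f(m)+\nu):\|m\|\le5,\ \|\nu\|\le3\}$$

is bounded. Choose $r>0$ and $\mu\in(0,1/5]$ such that, for $z\in W$ and $r/2\le\|w\|\le2r$,

$$\|\nabla f(z+w)-\nabla f(z)\|\le\tfrac1{20},\qquad\langle\nabla f(z+w)-\nabla f(z),w\rangle\ge\mu r. \tag{15}$$

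We again construct $c_n^\pm\in B(0,5)$, $z_n^\pm$, and $\nu_n^\pm$ by induction. At stage $n$, let $F$ be the span of the earlier $c_k^\pm$, and let $Y$ be the common kernel of the earlier $\nu_k^\pm$.

Take finitely many unit functionals whose maximum modulus on each $s\in F$ is at least $\|s\|/2$. Take a unit vector $e\in Y$ in their common kernel. Then $\|e-s\|\ge\max\{\|s\|/2,1-\|s\|\}\ge1/3$ for $s\in F$. So there is $\nu$ with $\nu|_F=0$, $\langle\nu,e\rangle=1$, and $\|\nu\|\le3$.

Choose $N\ge n$ so large that, with $t=t_n=N^{-1/q}$,

$$M=\Big\lfloor\frac{\mu t^{1-q}}{64\Lambda}\Big\rfloor\ge1.$$

Apply Lemma 2 in $Y\cap\ker\nu$ with $s=q$ to obtain $e_1,\dots,e_{2N}$. The martingale $X_i=e+t\sum_{l\le2i}\epsilon_le_l$, $0\le i\le N$, stays in $B(0,5)$. By (6), there are an index $i$ and a value $m$ of $X_{i-1}$ such that the average of the four numbers $D_f(m\pm te_{2i-1}\pm te_{2i},m)$ is at most $\Lambda/N$.

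Give $V=\operatorname{span}\{e_{2i-1},e_{2i}\}$ the Euclidean structure in which these two vectors are orthonormal. Its norm satisfies $|w|/2\le\|w\|\le2|w|$. By convexity,

$$\|m+w\|\le5,\qquad D_f(m+w,m)\le4\Lambda t^q\qquad(w\in V,\ |w|\le t). \tag{16}$$

Put $z=\nabla f^*(\nabla f(m)+\nu)\in W$. For $w\in V$ with $|w|=r$, let $\psi(w)\in V$ represent the restriction of $\nabla f(z+w)-\nabla f(m)$ to $V$. Since $\nu|_V=0$, (15) gives $\psi(w)\cdot w\ge\mu r$. Thus $|\psi|\ge\mu$. Moreover, $\psi/|\psi|$ is homotopic to $w\mapsto w/r$, so it maps onto the unit circle.

For $l=0,\dots,M$, choose a point at which $\psi$ has polar angle $l\pi/(2M)$. Two of these $M+1$ points, say $w^\pm$, satisfy $|w^+-w^-|\le2\pi r/M$. The angle between $\psi(w^+)$ and $\psi(w^-)$ lies in $[\pi/(2M),\pi/2]$. A suitably oriented Euclidean unit vector $v$ perpendicular to its bisector satisfies

$$\pm\,\psi(w^\pm)\cdot v\ge\mu\sin\frac\pi{4M}\ge\frac\mu{2M}.$$

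Define

$$c_n^\pm=m\pm tv,\qquad z_n^\pm=z+w^\pm,\qquad\nu_n^\pm=\nabla f(z_n^\pm)-\nabla f(m).$$

Then $c_n^\pm\in Y$, $\langle\nu,c_n^\pm\rangle=1$, $\|\nu_n^\pm-\nu\|\le1/20$, and $t\le\|c_n^+-c_n^-\|\le4t$.

Let $C$ be the closed convex hull of all the $c_k^\pm$. We verify (7) at stage $n$ with $\kappa=\mu/(4M)\le1/20$. For the other endpoint,

$$\langle\nu_n^\pm,c_n^\pm-c_n^\mp\rangle\ge t\mu/M\ge\kappa\|c_n^+-c_n^-\|.$$

An earlier point $s$ is annihilated by $\nu$, and a later one by $\nu_n^\pm$. In either case,

$$\langle\nu_n^\pm,c_n^\pm-s\rangle\ge\tfrac12\ge\kappa\|c_n^\pm-s\|.$$

Lemma 4 and (16) give $\|P_Cz_n^\pm-c_n^\pm\|\le16\Lambda Mt^q/\mu\le t/4$. Consequently,

$$\|P_Cz_n^+-P_Cz_n^-\|\ge t_n/2,\qquad\|z_n^+-z_n^-\|\le4\pi r/M=O(t_n^{q-1}).$$

The points $z_n^\pm$ are bounded and $t_n\to0$. Therefore $\gamma(q-1)\le1$. □

We now allow the function $f$ to vary.

**Corollary 12.** *Every reflexive space has an admissible function whose Bregman projections are all continuous. It has an admissible function whose Bregman projections are all uniformly continuous on bounded sets if and only if it is superreflexive.*

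*Proof.* A reflexive space has an equivalent norm which, together with its dual norm, is Fréchet differentiable away from the origin. In a superreflexive space the norm can be chosen uniformly convex and uniformly smooth [15]. Apply Theorems 7 and 10 to the squares of these norms.

Conversely, Theorem 10 gives (2), and this is known to force superreflexivity (compare [16]). Indeed, by James's theorem [17], the unit ball of a nonsuperreflexive space contains arbitrarily long dyadic martingales whose increments all have norm at least some fixed $\varepsilon>0$. This contradicts (2) and (6), since $f$ is bounded on the ball. □

Taking $f=\|\cdot\|^2$ in Theorems 7 and 10, we obtain the converse of Alber's uniform continuity theorem.

**Corollary 13.** *Let $E$ be reflexive, smooth, and strictly convex. All generalised projections $\Pi_C$ are continuous if and only if the norms of $E$ and $E^*$ are Fréchet differentiable away from the origin. Each $\Pi_C$ is uniformly continuous on bounded sets if and only if $E$ is uniformly convex and uniformly smooth.*

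**Corollary 14.** *Let $E$ be an infinite dimensional $L^p$ space, $1<p<\infty$, and let $\gamma>0$. There is an admissible function whose Bregman projections are all $\gamma$-Hölder on bounded sets if and only if*

$$\gamma\le\min\Big\{p-1,\frac1{p-1}\Big\}. \tag{17}$$

*Proof.* Here $p_E=p_-:=\min\{p,2\}$ and $q_E=p_+:=\max\{p,2\}$, so necessity follows from Theorem 11.

Sufficiency is known (compare [1, 5]), and we recall the argument. For $f=\|\cdot\|^p/p$, the standard inequalities in $L^p$ and its dual [18] show that, on bounded sets,

$$\|x-x'\|^{p_+}+\|\nabla f(x)-\nabla f(x')\|^{p_-/(p_--1)}\le\mathrm{const}\cdot\langle\nabla f(x)-\nabla f(x'),x-x'\rangle.$$

Thus $\nabla f$ is $(p_--1)$-Hölder on bounded sets. By (4), $P_C$ is Hölder on bounded sets with exponent $(p_--1)/(p_+-1)$, which is the right side of (17). □

*Remark 15.* For admissible functions, our results go beyond the earlier ones in three respects.

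(1) Theorem 7 replaces the hypotheses of [3, Lemmas 15 and 20(iii)] by a necessary and sufficient condition. This condition can be met in every reflexive space, whereas the hypotheses of [3, Lemma 15] can be met only in superreflexive spaces.

(2) Theorem 10 shows that those stronger hypotheses are exactly what uniform continuity requires, even when each convex set is allowed its own modulus.

(3) Metric projections onto closed convex subsets of $L^p$ are Hölder on bounded sets with exponent $\min\{p/2,2/p\}$ [19, Chapter 2]. For $p\ne2$ this exceeds the bound (17). So in infinite dimensions no admissible function makes all Bregman projections on $L^p$ as regular as the metric ones. For a general superreflexive space, (14) is only an upper bound, and we do not determine the optimal exponent.
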